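# Error Bounds for Compound Perpetual Bermudan Options: A One-Inequality Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Errais and Sadowsky on approximate dynamic programming for compound perpetual Bermudan options. The theorem states that projected value iteration converges at every stage, and it bounds the growth of the error across stages. The state is a random walk, the projections are exact, and the positive part of the first exercise value is square integrable, without which the bound is infinite. We treat the Bellman operator as a function of both of its arguments. One inequality then gives convergence and the error bound, with the original constants, and it removes an invalid step from the original proof. The perpetual put of the original model violates the integrability condition in every nontrivial case. For that payoff the same argument gives a finite bound, with different constants, when the norm and the projection are exponentially weighted.

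## 1 Introduction

A firm that must finish several pilot steps before launching a product holds a compound option, since paying for one step buys the right to pay for the next. When there is no deadline, the value of each stage solves a fixed point equation. If these equations are solved by least squares, the error at a stage has three sources. The basis functions fit the true value imperfectly. Investing brings in the error of the stage nearer to completion. Waiting feeds the error of the current stage back into itself.

The analysis of a single stage goes back to Tsitsiklis and Van Roy (1997, 1999) and Van Roy (1998). They showed that, in a suitable $L_2$ norm, the projected Bellman operator of a stopping problem with discount factor $\alpha$ is a contraction. By the Pythagorean theorem, the error of its fixed point is at most $(1-\alpha^2)^{-1/2}$ times the projection error. Bhandari, Russo and Singal (2018) give a more recent account.

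Errais and Sadowsky (2005) extended this analysis to several stages, adapting a setting of Van Roy for processes with independent increments. Their Propositions 1 and 2 give convergence, and their Proposition 3, the main result, bounds the compounded error. Their proof inserts an intermediate function that mixes exact and approximate values, and then estimates the effects of investing and waiting separately. We know of no other proof of this bound. All our comments refer to their paper of January 2005; we have not examined any later version.

Della Vecchia and Filipović (2025) studied error propagation in finite horizon control, using an $L_2$ Lipschitz estimate for a maximum over actions. Their estimate is close in spirit to ours. In their recursion, however, no stage feeds back into itself.

Our contribution is a simplification. At each state only one branch of a maximum is needed to control its change, so the squared effects of investing and waiting can be added with no cross term. The resulting inequality replaces the separate estimates of Errais and Sadowsky, and their intermediate function and triangle inequality disappear. The proof for many stages is then essentially as short as the classical proof for one. The Pythagorean step is due to Tsitsiklis and Van Roy, and the use of Jensen's inequality with translation invariance is taken from Errais and Sadowsky. The only outside result we need beyond elementary integration and Hilbert space geometry is the contraction mapping theorem.

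Section 2 sets up the problem. Section 3 gives the complete proof and compares it with the original. Section 4, which the proof does not use, treats the perpetual put. Section 5 concludes.

## 2 The Model

### 2.1 General Structure

The state $x\in\mathbb R^d$ is observed at equally spaced dates, and the discount factor per period is $\alpha\in(0,1)$. With $j\in\{1,\dots,N\}$ steps remaining, the firm has two choices:

- It can wait. The state moves to $x+Z_0$, and $j$ steps remain.
- It can pay $I\ge0$. The state moves to $x+Z_j$, and $j-1$ steps remain.

A completed pilot is worth $V^0(x)$. In the model of Errais and Sadowsky, $x$ is the logarithm of the cost of the project and the $Z_j$ are normal. We allow arbitrary distributions.

Write $P_jf(x)=E[f(x+Z_j)]$, and let $\|\cdot\|$ be the norm of $L_2=L_2(\mathbb R^d,dx)$. By Tonelli's theorem and translation invariance,

$$\int P_jf\,dx=\int f\,dx\qquad\text{for Borel } f\ge0. \tag{1}$$

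Call a Borel function $f$ *admissible* for $P_j$ if $P_j|f|<\infty$ almost everywhere. Applying (1) to $f^2$ shows that every $f\in L_2$ is admissible. It also shows that changing $f$ on a null set changes $P_jf$ only on a null set.

### 2.2 Bellman Equation

If $U$ is the value after investing and $W$ is the value after waiting, the value of the better choice is

$$B_j(U,W)=\max\{-I+\alpha P_jU,\ \alpha P_0W\}.$$

Let $\Pi$ be the orthogonal projection of $L_2$ onto the span of linearly independent basis functions $\phi_1,\dots,\phi_q\in L_2$. Starting from $\hat V^0=V^0$, the exact and approximate value functions are defined by

$$V^j=B_j(V^{j-1},V^j),\qquad \hat V^j=\Pi B_j(\hat V^{j-1},\hat V^j). \tag{2}$$

Thus they are fixed points of the operators

$$T^jJ=B_j(V^{j-1},J),\qquad \Psi^jJ=\Pi B_j(\hat V^{j-1},J).$$

**Assumption 1: Square Integrability**

*The function $V^0$ is admissible for $P_1$, and $B_1(V^0,0)=(-I+\alpha P_1V^0)^+$ belongs to $L_2$.*

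Errais and Sadowsky use this condition implicitly when they treat $T^1$ as an operator on $L_2$. It holds whenever $V^0\in L_2$, by Proposition 1 below. It also costs nothing in the error bound. Indeed $0\le B_1(V^0,0)\le|V^1|$, so if $B_1(V^0,0)\notin L_2$, then $V^1$ is at infinite distance from the span of the basis and the right side of (4) below is infinite.

## 3 Solution Approach: One Inequality for Both Decisions

### 3.1 Theoretical Foundation

We begin with the only estimate that is needed.

**Proposition 1** *For $U,U'$ admissible for $P_j$ and $W,W'$ admissible for $P_0$,*

$$\|B_j(U,W)-B_j(U',W')\|^2\le\alpha^2\|U-U'\|^2+\alpha^2\|W-W'\|^2. \tag{3}$$

**Proof.** For real numbers,

$$|\max\{a,b\}-\max\{a',b'\}|^2\le\max\{|a-a'|^2,|b-b'|^2\}\le|a-a'|^2+|b-b'|^2.$$

Together with Jensen's inequality, this gives, almost everywhere,

$$|B_j(U,W)-B_j(U',W')|^2\le\alpha^2P_j\big[(U-U')^2\big]+\alpha^2P_0\big[(W-W')^2\big].$$

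Integrate and use (1). ■

Holding the first argument fixed gives convergence.

**Proposition 2** *Under Assumption 1, for $j=1,\dots,N$, the operators $T^j$ and $\Psi^j$ are contractions of $L_2$ with modulus $\alpha$. They have unique fixed points $V^j$ and $\hat V^j$ in $L_2$, and their iterates converge to these points from any starting function in $L_2$.*

**Proof.** Use induction on $j$. Both operators map $L_2$ into itself: apply (3), comparing with $B_1(V^0,0)\in L_2$ if $j=1$ and with $B_j(0,0)=0$ if $j>1$. Since $\Pi$ does not increase norms, (3) with $U=U'$ shows that both are contractions with modulus $\alpha$. The contraction mapping theorem gives the rest. ■

Letting both arguments vary gives the error bound.

**Proposition 3** *Under Assumption 1, for $j=1,\dots,N$,*

$$\|V^j-\hat V^j\|^2\le\sum_{i=0}^{j-1}\frac{\alpha^{2i}}{(1-\alpha^2)^{i+1}}\,\|V^{j-i}-\Pi V^{j-i}\|^2. \tag{4}$$

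**Proof.** Put $e_j=\|V^j-\hat V^j\|^2$ and $d_j=\|V^j-\Pi V^j\|^2$ for $j\ge1$. Both are finite, and $e_0=\|V^0-\hat V^0\|^2=0$. By the Pythagorean theorem, (2) and (3),

$$e_j=d_j+\big\|\Pi\big[B_j(V^{j-1},V^j)-B_j(\hat V^{j-1},\hat V^j)\big]\big\|^2\le d_j+\alpha^2e_{j-1}+\alpha^2e_j.$$

Hence $e_j\le(d_j+\alpha^2e_{j-1})/(1-\alpha^2)$. Iterating down to $e_0=0$ gives (4). ■

This completes the proof of Propositions 1–3 of Errais and Sadowsky.

### 3.2 Comparison with the Original Argument

The original proof splits $\Pi V^j-\hat V^j$ as $u+v$, where

$$u=\Pi V^j-\Psi^jV^j,\qquad v=\Psi^jV^j-\hat V^j.$$

Its equation (23) then asserts $\|u+v\|^2\le\|u\|^2+\|v\|^2$, citing the triangle inequality. This requires $\langle u,v\rangle\le0$, which can fail.

For an example, take $d=1$, nondegenerate normal increments, $I>0$ and $V^0=M1_{[0,1]}$, with $M$ large enough that $V^2\ne0$. Iteration from zero shows that $V^2\ge0$, so $P_0V^2>0$ everywhere. Since $V^2\ge\alpha P_0V^2$ and $\|\alpha P_0V^2\|<\|V^2\|$, there are sets $A$ of arbitrarily small positive measure on which $V^2>\alpha P_0V^2$.

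Use the single basis function $1_A$, so that $\Pi$ averages over $A$. Iteration from zero gives $0\le\hat V^1\le M1_A$. The density of $Z_2$ is bounded, so $\alpha P_2\hat V^1\le I$ everywhere when $A$ is small. Then $\Psi^2J=\alpha\Pi P_0J$ for all $J\ge0$, and in particular $\hat V^2=0$. At stage $j=2$ we obtain

$$u=\Pi(V^2-\alpha P_0V^2),\qquad v=\alpha\Pi P_0V^2.$$

Both are positive multiples of $1_A$, so (23) is false here.

The correct triangle inequality would add the term $2\alpha^2\sqrt{e_{j-1}e_j}$ to the recursion, and would not give the constants in (4). Proposition 1 avoids this term because it combines the two errors pointwise, inside the maximum, before projecting.

## 4 The Perpetual Put Boundary Condition

In the application of Errais and Sadowsky, $d=1$, $\alpha=e^{-r_f\Delta T}$, all increments are normal, and

$$Z_0\sim N\big((r_f-\delta-\sigma_k^2/2)\Delta T,\ \sigma_k^2\Delta T\big).$$

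The function $V^0$ is the value of a perpetual put with strike $\bar S$. It is bounded by $\bar S$, equals $\bar S-e^x$ below a threshold, and is a multiple of $e^{\rho x}$ above it. Here $\rho$ is the negative root of

$$\tfrac12\sigma_k^2\rho(\rho-1)+(r_f-\delta)\rho=r_f.$$

This equation says exactly that $E[e^{\rho Z_0}]=1/\alpha$.

If $\alpha\bar S\le I$, investing never pays and $V^j=0$ for all $j\ge1$. Otherwise $B_1(V^0,0)$ tends to $\alpha\bar S-I>0$ as $x\to-\infty$, so Assumption 1 fails and the right side of (4) is infinite. The projected iteration still converges if the basis functions vanish outside an interval $[-D,D]$. In that case we read $\Pi f$ as $\Pi(1_{[-D,D]}f)$, and (3) again makes $\Psi^j$ a contraction.

To get a finite error bound we use a weighted norm, a standard device in dynamic programming (see Bertsekas and Tsitsiklis, 1996). Let $H=L_2(\mathbb R,e^{-\rho x}dx)$, with norm $\|\cdot\|_*$, and put $c_j=\alpha^2E[e^{\rho Z_j}]<\infty$.

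**Proposition 4** *In the model of this section, let the basis functions belong to $H$ and let $\Pi$ be the orthogonal projection in $H$ onto their span. Then $T^j$ and $\Psi^j$ are contractions of $H$ with modulus $\sqrt\alpha$, and their fixed points satisfy*

$$\|V^j-\hat V^j\|_*^2\le\sum_{i=1}^{j}\frac{c_{i+1}\cdots c_j}{(1-\alpha)^{j-i+1}}\,\|V^i-\Pi V^i\|_*^2<\infty,$$

*where an empty product equals one. Moreover, $V^j$ agrees almost everywhere with the bounded solution of the Bellman equation.*

**Proof.** We have $V^0\in H$, because $(V^0)^2e^{-\rho x}=O(e^{-|\rho||x|})$ in both directions. Identity (1) becomes

$$\int (P_jf)\,e^{-\rho x}dx=E[e^{\rho Z_j}]\int f\,e^{-\rho x}dx.$$

Since $c_0=\alpha$, the pointwise inequality in the proof of Proposition 1 integrates to

$$\|B_j(U,W)-B_j(U',W')\|_*^2\le c_j\|U-U'\|_*^2+\alpha\|W-W'\|_*^2.$$

The proof of Proposition 2 now gives contractions with modulus $\sqrt\alpha$. The proof of Proposition 3, in the new norm, gives $e_j\le d_j+c_je_{j-1}+\alpha e_j$, and iterating this yields the bound.

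For the last claim, use induction on $j$. The operator $T^j$ is also a contraction on bounded Borel functions in the supremum norm. Its iterates from zero therefore converge uniformly to the bounded solution, and in $H$ to $V^j$. The two limits agree almost everywhere. ■

## 5 Conclusions

Convergence and error propagation for the compound option both follow from inequality (3). Fixing its first argument gives the contractions, and varying both gives the bound of Errais and Sadowsky with its constants unchanged. The argument applies to any increment distributions under Assumption 1. With a weighted norm and projection, it also gives a finite bound for the perpetual put.

As in the original theorem, expectations and projections are exact. We have not addressed the sampling error of a simulated regression, or whether the constants in (4) are the best possible.

## References

[1] Bertsekas, D. P. and Tsitsiklis, J. N., *Neuro-Dynamic Programming*, Athena Scientific, 1996.

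[2] Bhandari, J., Russo, D. and Singal, R., A Finite Time Analysis of Temporal Difference Learning with Linear Function Approximation, arXiv:1806.02450, 2018.

[3] Della Vecchia, A. and Filipović, D., Error Propagation in Dynamic Programming: From Stochastic Control to American Option Pricing, arXiv:2509.20239, 2025.

[4] Errais, E. and Sadowsky, J., Valuing Pilot Project Investments in Incomplete Markets: A Compound Option Approach, working paper, Stanford University, January 2005; *Computing in Economics and Finance 2005*, No. 73.

[5] Tsitsiklis, J. N. and Van Roy, B., An Analysis of Temporal-Difference Learning with Function Approximation, *IEEE Transactions on Automatic Control* 42, 674–690, 1997.

[6] Tsitsiklis, J. N. and Van Roy, B., Optimal Stopping of Markov Processes: Hilbert Space Theory, Approximation Algorithms, and an Application to Pricing High-Dimensional Financial Derivatives, *IEEE Transactions on Automatic Control* 44, 1840–1851, 1999.

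[7] Van Roy, B., *Learning and Value Function Approximation in Complex Decision Processes*, PhD Thesis, Massachusetts Institute of Technology, 1998.
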